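\documentclass[lettersize,journal]{IEEEtran}

\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{innerthm}{Theorem}
\newenvironment{appthm}[1]
{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\x}{\mathbf{x}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{Robustness of Posterior Maximization to Noisy Labels from a Single Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An objective function can tolerate label noise even when the noise moves its maximizer. Novello and Tonello proved this for $f$-divergence based Posterior Maximization Learning ($f$-PML): with $K$ classes, symmetric noise of rate below $(K-1)/K$ does not change the accuracy of the optimal network. The known proofs identify that network with the noisy posterior, which they then compare with the clean one. In this paper, we give a one-paragraph proof that uses neither posterior and never solves the optimization problem. If some classifier were more accurate than the network, moving a little score from the network's predicted class to that classifier's would increase the objective. The argument holds for every data distribution, every tie-breaking rule, and every $f$ for which the prediction is defined. With small changes, it also covers the cross-entropy and the test-time correction for asymmetric noise.
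\end{abstract}

\section{Introduction}
\label{sec:introduction}

Classifiers are routinely trained on data in which some labels are wrong. It is therefore useful to know which objective functions lose no accuracy under label noise, and to have a short explanation of why.

The classical explanation concerns symmetric losses. For them, the risk under symmetric noise is an increasing affine function of the clean risk, so the optimum does not move \cite{ghosh2017}. This does not apply to the cross-entropy (CE) or to the larger class of $f$-divergence based Posterior Maximization Learning ($f$-PML) objectives \cite{novello2024}. Novello and Tonello \cite[Theorem III.7]{novello2025} showed that these objectives are noise tolerant nonetheless. Their proof splits the noisy objective into the clean objective and a bias, maximizes the sum class by class, and compares the resulting posterior estimate with the true posterior.

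In this paper, we show that the maximizer need not be computed. Noise tolerance is a statement about accuracies, and a difference of accuracies appears directly in one directional derivative of the objective. The direction raises the score of a competing classifier's choice and lowers the score of the network's own choice. Along it, the term that contains the labels grows in proportion to the competitor's advantage. The other term costs nothing to first order, by the definition of the prediction rule.

Our contributions are the following:
\begin{itemize}
    \item We prove the robustness theorem of \cite{novello2025}, over its whole range of noise rates, from this single perturbation and without auxiliary lemmas.
    \item We use the same perturbation to recover the test-time correction of \cite{novello2025} and an accuracy bound for networks that only approximately minimize the CE.
    \item We make explicit the two conventions on which the theorem rests, and show by example that it needs both.
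\end{itemize}

\section{Related Work}
\label{sec:related}

In this section, we group the earlier arguments by technique and indicate what we take from them.

\paragraph{Robust objective functions} We use the notion of noise tolerance of \cite{manwani2013}. In \cite{ghosh2017}, the authors establish it for losses whose sum over the labels is constant. Our identity \eqref{eq:gain} is their computation applied to the $0$--$1$ loss. The robustness of the linear loss is studied in \cite{vanrooyen2015}, and that of the accuracy itself in \cite{chen2021}. Recent constructions of robust losses include \cite{paquin2026,hu2026}.

\paragraph{Posterior-based arguments} These methods use the fact that symmetric noise preserves the order of the posterior probabilities. The binary case is treated in \cite{lugosi1992}. In \cite{olmin2022}, the authors apply this fact to strictly proper losses, including the CE, and in \cite{priebe2022} it is applied to $L_1$-consistent estimators. Both works start from the property that training recovers the posterior. For $f$-PML, that property is derived in \cite{novello2024} from the variational representation of the $f$-divergence \cite{nguyen2010}. In \cite{zhang2004}, the author analyzes broad families of multi-class objectives through their optimizers at each fixed input.

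\paragraph{Perturbation arguments} The idea closest to ours comes from outside the label noise literature. In \cite{gopalan2023}, the authors test a binary predictor with the difference between a competitor's loss and the loss of the predictor's own decision. They also show that optimal generalized linear models pass tests associated with their features. Up to sign, our direction \eqref{eq:direction} is the multi-class form of their test for the $0$--$1$ loss. In \cite{blasiok2023}, calibration is deduced from optimality under perturbations of the output. In \cite{mao2023}, the authors bound the excess classification error of the CE by modifying the scores after conditioning on the input. What we add is that one such test, combined with the computation in \cite{ghosh2017}, proves the theorem of \cite{novello2025} without conditioning on the input.

\section{Robust $f$-PML Classification with Label Noise}
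\label{sec:robust}

Sec.~\ref{subsec:fdiv} and \ref{subsec:map} fix the setting. Sec.~\ref{subsec:robustness} presents the theorem and the identity behind it, and Sec.~\ref{subsec:correction} and \ref{subsec:convergence} give two further uses of that identity. Sec.~\ref{subsec:comparison} compares our argument with the earlier ones. The proofs are in Appendix~\ref{app:proofs}.

\subsection{$f$-Divergence}
\label{subsec:fdiv}

An $f$-divergence is specified by a generator $f:\mathbb{R}_+\to\mathbb{R}$ that is convex, lower semicontinuous, and zero at $1$. It enters $f$-PML only through the conjugate $f^*(t)=\sup_u\{ut-f(u)\}$. For a vector of $K\geq 2$ scores, we write
\begin{equation}
    \Phi(t_1,\dots,t_K)\triangleq\sum_{i=1}^K f^*(t_i).
\end{equation}

\subsection{MAP-Based Classification}
\label{subsec:map}

Let $(X,Y)$ have an arbitrary distribution on $\mathcal{X}\times[K]$, where $\mathcal{X}$ is a measurable space and $[K]=\{1,\dots,K\}$. A classifier is a measurable map $g:\mathcal{X}\to[K]$, and its clean accuracy is
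\begin{equation}
    A(g)\triangleq\Prob[g(X)=Y].
\end{equation}
Under \emph{symmetric noise} of rate $\eta$, given $(X,Y)$, the observed label $Y_\eta$ equals $Y$ with probability $1-\eta$ and each other class with probability $\eta/(K-1)$. We set
\begin{equation}
    \alpha\triangleq 1-\eta-\frac{\eta}{K-1},
\end{equation}
which is positive exactly when $\eta<(K-1)/K$.

A network assigns to each input a score vector $T(\x)$ with entries $T(\x,i)$. The $f$-PML objective is
\begin{equation}
\label{eq:objective}
    \J_f^\eta(T)=\E[T(X,Y_\eta)]-\E[\Phi(T(X))],
\end{equation}
and the maximum a posteriori (MAP) prediction is
\begin{equation}
\label{eq:pred}
    \pred\circ T(\x)\in\argmax_{i\in[K]}\,(f^*)'(T(\x,i)),
\end{equation}
with ties broken in any measurable way. Let $T_\eta^\diamond$ be any maximizer of \eqref{eq:objective}, and let $T^\diamond=T_0^\diamond$ be any maximizer for clean labels. \emph{Noise tolerance} means that
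\begin{equation}
\label{eq:tolerance}
    A(\pred\circ T_\eta^\diamond)=A(\pred\circ T^\diamond).
\end{equation}

We keep two conventions that the proof in \cite{novello2025} also uses. First, the maximum is over all measurable $T$ for which the expectations in \eqref{eq:objective} are finite. Second, $f^*$ is differentiable at the scores of the optimal networks, since otherwise \eqref{eq:pred} is undefined. Scores equal to $-\infty$ can be allowed (see Appendix~\ref{app:details}).

\subsection{Robustness Analysis}
\label{subsec:robustness}

Theorem~\ref{thm:robustness} is the robustness theorem of \cite{novello2025}, stated together with the reason why the two accuracies agree.

\begin{theorem}
\label{thm:robustness}
For any generator $f$ and any symmetric noise rate $0\leq\eta<\frac{K-1}{K}$, no classifier has higher clean accuracy than $\pred\circ T_\eta^\diamond$. In particular, $f$-PML is noise tolerant.
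\end{theorem}

Let $T=T_\eta^\diamond$, let $h=\pred\circ T$, and let $g$ be any classifier. Writing $\mathbf{1}_K(i)$ for the one-hot vector of class $i$, we perturb $T$ along
\begin{equation}
\label{eq:direction}
    V(\x)\triangleq\mathbf{1}_K(g(\x))-\mathbf{1}_K(h(\x)).
\end{equation}
When $\mathcal{X}$ is finite, the theorem can be read off from
\begin{align}
\label{eq:identity}
    0&=\frac{d}{d\varepsilon}\J_f^\eta(T+\varepsilon V)\Big|_{\varepsilon=0}
    =\alpha\bigl(A(g)-A(h)\bigr)\notag\\
    &\quad+\E\bigl[\underbrace{(f^*)'(T(X,h(X)))-(f^*)'(T(X,g(X)))}_{\geq\,0\text{ by \eqref{eq:pred}}}\bigr].
\end{align}
For general $\mathcal{X}$, we avoid differentiating under the expectation by leaving $T$ unchanged on a set of small probability. Appendix~\ref{app:main} contains the complete proof.

\paragraph*{Robustness of the CE} The proof uses only that the predicted class maximizes the partial derivatives of $\Phi$. For $\Phi(t)=\log\sum_i e^{t_i}$, these derivatives are the softmax probabilities, and \eqref{eq:objective} is the negative CE, which we denote by $\J_{CE}^\eta$. The same proof therefore shows that the CE is noise tolerant.

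\subsection{Posterior Estimator Correction}
\label{subsec:correction}

Suppose instead that, given $(X,Y)$, each class $j\neq Y$ is observed with a fixed probability $e_j$. This is the asymmetric uniform off-diagonal noise of \cite{novello2025}. Corollary~\ref{cor:correction} recovers the test-time correction proposed there.

\begin{corollary}
\label{cor:correction}
If $\sum_{j=1}^K e_j<1$, then every classifier $h$ with
\begin{equation}
\label{eq:corrected}
    h(\x)\in\argmax_{i\in[K]}\,\bigl\{(f^*)'(T_\eta^\diamond(\x,i))-e_i\bigr\}
\end{equation}
has the highest possible clean accuracy.
\end{corollary}

\subsection{Convergence Analysis}
\label{subsec:convergence}

For the CE, the step along $V$ can be chosen explicitly. This gives a statement about networks that have not reached the optimum.

\begin{theorem}
\label{thm:ce}
Let the noise be symmetric with $0\leq\eta<\frac{K-1}{K}$. Let $T$ be any real-valued network with $\J_{CE}^\eta(T)$ finite, and let $h$ select a class of highest score. If a classifier $g$ satisfies $\gamma\triangleq A(g)-A(h)\geq0$, then
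\begin{equation}
\label{eq:ce}
    \J_{CE}^\eta(T+\alpha\gamma V)-\J_{CE}^\eta(T)\geq\tfrac12(\alpha\gamma)^2.
\end{equation}
\end{theorem}

Hence a network whose noisy CE is within $\delta$ of the infimum over all measurable functions has clean accuracy within $\sqrt{2\delta}/\alpha$ of the best possible. This bound is not new: the case $\eta=0$ appears in \cite{mao2023}, and the factor $1/\alpha$ follows from \cite{ghosh2017}.

\subsection{Comparison with Related Work}
\label{subsec:comparison}

In \cite{novello2025}, the theorem is reached through a bias decomposition (Theorem III.3) and a formula for the noisy optimum (Theorem III.6). The shortest earlier route that we know skips the decomposition by combining \cite{novello2024} with \cite{olmin2022} or \cite{priebe2022}. Written in full, it has five steps:
\begin{enumerate}
    \item introduce the posteriors and condition the objective on $X$;
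    \item show that a maximizer of the objective solves the conditional problem at almost every input;
    \item solve that problem, obtaining the noisy posterior;
    \item show that the two posteriors order the classes alike;
    \item pass from that ordering back to the accuracies.
\end{enumerate}

That route is not long, and ours keeps one line for each of its two computations: \eqref{eq:cost} replaces step 3, and \eqref{eq:gain} replaces step 4. The other three steps serve only to move between the global problem and the pointwise one. They disappear because our argument stays with expectations throughout, at the price of discarding one set of small probability. In particular, we need no variational representation, no concavity of the objective, no derivative of $f$, and no relation $(f^*)'=(f')^{-1}$.

The difference is also visible in what is asked of the network. Steps 2 and 3 need it to represent the noisy posterior exactly. To compare it with a classifier $g$, we need only that it cannot be improved by the shift \eqref{eq:direction}. In return, the earlier route yields a formula for $T_\eta^\diamond$, which is of independent interest but is not required for robustness.

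\section{Results}
\label{sec:results}

Since our contribution is a proof, we report two exact examples in place of experiments. They concern the two conventions of Sec.~\ref{subsec:map}.

\paragraph{Restricted architectures} A comment in \cite{novello2025} extends the theorem to every architecture. This must be understood to mean architectures of sufficient capacity, in line with the negative results of \cite{long2010} for linear models. Let $K=2$, let $X$ be uniform on $\{0,1\}$, and let $Y$ be independent of $X$ with $\Prob[Y=1]=3/4$. Consider the models that give class $1$ the probability $\sigma(w+x\log3)$, where $\sigma$ is the logistic function and only $w$ is trained. The CE is minimized when
\begin{equation}
    \tfrac12\bigl(\sigma(w)+\sigma(w+\log3)\bigr)=\Prob[Y_\eta=1].
\end{equation}
The left side is increasing, and equals $3/8$ at $w=-\log3$ and $5/8$ at $w=0$. For $\eta=0$, the right side is $3/4$, so $w>0$ and the accuracy is $3/4$. For $\eta=2/5$, it is $11/20$, so $-\log3<w<0$ and the accuracy falls to $1/2$.

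\paragraph{Nondifferentiable conjugates} The total variation generator $f(u)=|u-1|/2$ has $f^*(t)=\max\{t,-1/2\}$ for $t\leq1/2$, and $f^*(t)=+\infty$ otherwise. Thus $t_y-\Phi(t)\leq(K-1)/2$ for every $y$, with equality when all scores equal $-1/2$. This constant network is optimal for every distribution and carries no information about the class. Its scores lie at the corner of $f^*$, where \eqref{eq:pred} is undefined.

\section{Conclusions}
\label{sec:conclusions}

In this paper, we derive the tolerance of $f$-PML to symmetric label noise from one perturbation of two scores. The noise multiplies the gain from this perturbation by a positive constant, and the prediction rule makes its first-order cost nonpositive. An optimal network therefore has no more accurate competitor, whether it is trained on clean or on noisy labels.

\onecolumn
\appendices

\section{Additional Details on the Objective Functions}
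\label{app:details}

The Kullback--Leibler (KL), GAN, and shifted log objectives of \cite{novello2025} use, respectively, $f^*(t)=e^{t-1}$ on $\mathbb{R}$, $f^*(t)=-\log(1-e^t)$ on $(-\infty,0)$, and $f^*(t)=-\log(-t)-t$ on $(-\infty,0)$. Each is differentiable on its whole domain, and we set it to $+\infty$ elsewhere.

For the KL and GAN objectives, a class that never occurs at an input has optimal score $-\infty$ there. One may allow this score, with the limiting values $f^*(-\infty)=(f^*)'(-\infty)=0$, and the proof of Theorem~\ref{thm:robustness} is unchanged. A shift leaves such a score fixed, so it contributes zero to both sides of the equality in \eqref{eq:cost}. Moreover, $T(X,Y_\eta)$ is finite almost surely, so \eqref{eq:improvement} remains valid.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:robustness}}
\label{app:main}

\begin{appthm}{\ref{thm:robustness}}
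For any generator $f$ and any symmetric noise rate $0\leq\eta<\frac{K-1}{K}$, no classifier has higher clean accuracy than $\pred\circ T_\eta^\diamond$. In particular, $f$-PML is noise tolerant.
\end{appthm}

\begin{proof}
Let $T=T_\eta^\diamond$ and $h=\pred\circ T$. Suppose that $\gamma=A(g)-A(h)>0$ for some classifier $g$, and let $V=\mathbf{1}_K(g)-\mathbf{1}_K(h)$. The entries of $V(\x)$ sum to zero, so
\begin{equation}
\label{eq:gain}
    \E[V(X,Y_\eta)]=\E\Bigl[(1-\eta)V(X,Y)-\frac{\eta}{K-1}V(X,Y)\Bigr]=\alpha\gamma.
\end{equation}
By \eqref{eq:pred}, the cost $\Delta_\varepsilon(\x)=\Phi(T(\x)+\varepsilon V(\x))-\Phi(T(\x))$ satisfies
\begin{equation}
\label{eq:cost}
    \lim_{\varepsilon\downarrow0}\frac{\Delta_\varepsilon(\x)}{\varepsilon}
    =(f^*)'(T(\x,g(\x)))-(f^*)'(T(\x,h(\x)))\leq0.
\end{equation}
Thus each $\x$ lies in $B_\varepsilon=\{-1\leq\Delta_\varepsilon\leq\varepsilon\alpha\gamma/2\}$ for all small $\varepsilon$, and we can fix $\varepsilon>0$ with $\Prob[X\notin B_\varepsilon]<\alpha\gamma/2$. Let $\tilde T$ equal $T+\varepsilon V$ on $B_\varepsilon$ and $T$ elsewhere. Both integrands in \eqref{eq:objective} change by bounded amounts, and since $|V(\x,i)|\leq1$,
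\begin{equation}
\label{eq:improvement}
    \J_f^\eta(\tilde T)-\J_f^\eta(T)\geq\varepsilon\bigl(\alpha\gamma-\Prob[X\notin B_\varepsilon]\bigr)-\varepsilon\alpha\gamma/2>0.
\end{equation}
This contradicts the optimality of $T$. The case $\eta=0$ is included, so both sides of \eqref{eq:tolerance} equal $\max_g A(g)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:correction}}

\begin{proof}
Define $T$, $g$, $\gamma$, $V$, and $\Delta_\varepsilon$ as above, with $h$ given by \eqref{eq:corrected}, and put $\alpha=1-\sum_j e_j\in(0,1]$. Now
\begin{equation}
    \E[V(X,Y_\eta)\mid X,Y]=\alpha V(X,Y)+e_{g(X)}-e_{h(X)}.
\end{equation}
The first term has mean $\alpha\gamma$ and absolute value at most $1$. Move the other two into the cost, replacing $\Delta_\varepsilon(\x)$ by $\Delta_\varepsilon(\x)-\varepsilon(e_{g(\x)}-e_{h(\x)})$. By \eqref{eq:corrected}, this cost divided by $\varepsilon$ again has a nonpositive limit. Using it to define $B_\varepsilon$ gives the contradiction \eqref{eq:improvement}.
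\end{proof}

\subsection{Proof of Theorem \ref{thm:ce}}

\begin{appthm}{\ref{thm:ce}}
Let the noise be symmetric with $0\leq\eta<\frac{K-1}{K}$. Let $T$ be any real-valued network with $\J_{CE}^\eta(T)$ finite, and let $h$ select a class of highest score. If a classifier $g$ satisfies $\gamma\triangleq A(g)-A(h)\geq0$, then $\J_{CE}^\eta(T+\alpha\gamma V)-\J_{CE}^\eta(T)\geq\frac12(\alpha\gamma)^2$.
\end{appthm}

\begin{proof}
Define $\Delta_\varepsilon$ as in Appendix~\ref{app:main}, with $\Phi(t)=\log\sum_i e^{t_i}$. The first two derivatives of $\varepsilon\mapsto\Delta_\varepsilon(\x)$ are the mean and the variance of $V(\x,\cdot)$ under the softmax of $T(\x)+\varepsilon V(\x)$. Both are at most $1$ in absolute value, and the mean is nonpositive at $\varepsilon=0$ by the choice of $h$. Hence $-\varepsilon\leq\Delta_\varepsilon\leq\varepsilon^2/2$ for $\varepsilon\geq0$. By \eqref{eq:gain},
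\begin{equation}
    \J_{CE}^\eta(T+\varepsilon V)-\J_{CE}^\eta(T)\geq\varepsilon\alpha\gamma-\varepsilon^2/2,
\end{equation}
and $\varepsilon=\alpha\gamma$ gives \eqref{eq:ce}.
\end{proof}

\end{document}
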